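# Smooth shape functionals: pseudodifferential Hessians and automatic stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** To pass from a positive second shape derivative to local minimality, one must bound the Taylor remainder in the weak norm for which that derivative is coercive. This is usually done one functional at a time. We do it for every functional that is $C^\infty$ with respect to Lipschitz deformations, at every smooth shape, using only invariance under reparametrization. We show that the Hessians of such functionals are exactly the real symmetric pseudodifferential operators of order at most two. We also show that the shape gradient, like the mean curvature, is always a smooth map from $C^{1,\alpha}$ to $C^{\alpha-1}$. It follows that a critical shape with an $H^s$-coercive Hessian is a strict local minimizer in $C^\sigma$ for every $\sigma>3-2s$. If the shape gradient is bounded, $C^{1,\alpha}$ also suffices for $s=1/2$. We deduce criteria for minimality in $L^1$ and among convex sets. Counterexamples show that $3-2s$ cannot be lowered, and that for $s=1$ no modulus of continuity weaker than Hölder will do.

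*MSC:* 49Q10, 49K20, 35S05.

## 1. Introduction

### 1.1 Motivation and literature

Let $J$ be a real function of open subsets of $\mathbb R^d$, and let $\Omega$ be a smooth critical shape for the problem of minimizing $J$. This paper answers the following question:

*if the second shape derivative of $J$ at $\Omega$ is coercive, what else must be known about $J$ to conclude that $\Omega$ is a local minimizer, and in which neighborhood?*

**The norm discrepancy.** The usual functionals are differentiable in $W^{1,\infty}$, whereas their Hessians are coercive only in $H^1$ or $H^{1/2}$. Taylor's formula therefore does not settle the question. The missing estimate was proved by Fuglede [F] for the perimeter, and by Dambrine and Pierre [DP] and Dambrine [D] for elliptic energies in $C^{2,\alpha}$.

Dambrine and Lamboley [DL] isolated this estimate as a hypothesis, called (IT), of a general stability theorem. They verified it in $W^{2,p}$ for the Dirichlet energy and the first Dirichlet eigenvalue $\lambda_1$. Prunier [P] reached $C^{1,\alpha}$ for $P-c\lambda_1$ at the ball, where $P$ is the perimeter. Recent works such as [BS, CV, MMR] carry out similar verifications for other functionals. These proofs all depend on the functional at hand, usually through its second derivative at perturbed shapes. The size of the neighborhood matters, because regularity theory has to bring general competitors into it [CL, AFM, BDV].

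**The structure of the Hessian.** By the structure theorem of Novruzi and Pierre [NP], which [DL] derives from invariance under tangential flows, the second derivative at a critical shape is a bilinear form in the normal displacements. In many examples this form has been computed and found to be pseudodifferential; see for instance [AT, DL]. To our knowledge, no general theorem explains this or describes which forms occur.

### 1.2 Shape derivatives of smooth functionals

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded open set with $C^\infty$ boundary $M$ and outer normal $\nu$, and $n=d-1$. For small $h:M\to\mathbb R$, we denote by $\Omega_h$ the domain bounded by $\{x+h(x)\nu(x)\}$. Function spaces are taken on $M$. The Hölder scale is written $C^\sigma$, and $\|\cdot\|_{1,\alpha}$ is the norm of $C^{1,\alpha}=C^{1+\alpha}$.

**Definition.** $J$ is *smooth at $\Omega$* if $\mathcal J(\theta)=J((Id+\theta)(\Omega))$ is of class $C^\infty$, in the sense of Fréchet, near $0$ in $W^{1,\infty}(\mathbb R^d,\mathbb R^d)$.

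For PDE functionals with smooth data, this is what the implicit function theorem gives once the weak formulation is pulled back to $\Omega$. Examples are volume and surface integrals with smooth integrands, the Dirichlet energy and simple eigenvalues [HP, Ch. 5], the Navier–Stokes drag at small velocity [BFLS], and all smooth functions of these.

We set $j(h)=J(\Omega_h)$, $\ell_1=\ell_1[J]=j'(0)$, $\ell_2=\ell_2[J]=j''(0)$, and
$$\mathcal R(h)=j(h)-j(0)-\ell_1(h)-\tfrac12\ell_2(h,h).$$
Condition $(\mathbf{IT}_{H^s,X})$ of [DL] says that $\mathcal R(h)=o(\|h\|_{H^s}^2)$ as $\|h\|_X\to0$. The stronger condition $(\mathbf{IC}_{H^s,X})$ asks the same of $j''(th)[h,h]-\ell_2(h,h)$, uniformly in $t\in[0,1]$.

### 1.3 Main results

**1. Which forms are shape Hessians.** Let $\Psi^m(M)$ denote the pseudodifferential operators whose local symbols lie in $S^m$, that is, $|\partial_x^\beta\partial_\xi^\gamma a|\le C_{\beta\gamma}\langle\xi\rangle^{m-|\gamma|}$.

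**Theorem 1.1.** *A linear form $\ell_1$ and a bilinear form $\ell_2$ on $C^\infty(M)$ are the first two derivatives of a functional smooth at $\Omega$ if and only if*
$$\ell_1(\varphi)=\int_Mg\varphi,\qquad \ell_2(\varphi,\psi)=\int_M\psi\,A\varphi,$$
*where $g\in C^\infty(M)$ and $A\in\Psi^2(M)$ is real and symmetric.*

Thus no smooth functional has a Hessian more singular than that of the perimeter.

**2. Condition (IT) always holds.** One part of the next theorem uses an assumption on the first derivative alone.

**(B)** For each $\alpha\in(0,1)$ there are $\eta,C>0$ such that $|j'(h)\zeta|\le C\|\zeta\|_{L^1}$ for all smooth $h,\zeta$ with $\|h\|_{1,\alpha}\le\eta$.

**Theorem 1.2.** *Let $J$ be smooth at $\Omega$ and let $\alpha\in(0,1)$.*

*(i) There are $\eta>0$ and constants $C_k$, $k\ge0$, such that, if $\|h\|_{1,\alpha}\le\eta$ and $\zeta\in C^1$ is supported in a ball of radius $r$, then*
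$$|j^{(k+1)}(h)[\zeta,v_1,\dots,v_k]|\le C_k\,r^{n+\alpha}\|\zeta\|_{C^1}\prod_i\|v_i\|_{1,\alpha}.\tag{1.1}$$

*(ii) $J$ satisfies $(\mathbf{IC}_{H^1,C^{1,\alpha}})$.*

*(iii) If $s\in[0,1]$ and $\sigma>3-2s$, then for $\|h\|_{C^\sigma}$ small*
$$|\mathcal R(h)|\le C\|h\|_{C^\sigma}\|h\|_{H^s}^2.\tag{1.2}$$

*(iv) If $J$ satisfies (B), then (1.2) holds for $s=1/2$ and every $\sigma>1$.*

The distributions bounded by $Cr^{n+\alpha}\|\zeta\|_{C^1}$ on such test functions form the Hölder space $C^{\alpha-1}=B^{\alpha-1}_{\infty,\infty}$. By Taylor's formula, (i) therefore says that $h\mapsto j'(h)$ is $C^\infty$ from $C^{1,\alpha}$ to $C^{\alpha-1}$ near $0$.

For comparison, interpolating the trivial bound $|\mathcal R(h)|\le C\|h\|_{C^1}^3$ gives (1.2) only for $\sigma>n+3-2s$. Removing these $n$ derivatives is the heart of the paper. The idea is that a small bump can be slid along a flat piece of boundary and copied many times. All the copies together still form a bounded Lipschitz perturbation, so each one can only have an effect proportional to its area.

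**3. Stability.** We allow $q\ge0$ constraints. Translation invariance is handled by including the barycenter among them.

**Theorem 1.3.** *Let $J,F_1,\dots,F_q$ be smooth at $\Omega$, with $\ell_1[J]=\sum\mu_i\ell_1[F_i]$, and put $\ell=\ell_2[J-\sum\mu_iF_i]$. Let $s\in(0,1]$ and assume:*

*(a) $\ell(\varphi,\varphi)>0$ for every nonzero $\varphi\in C^\infty(M)$ with $\ell_1[F_i]\varphi=0$ for all $i$;*

*(b) $\ell(\varphi,\varphi)\ge c_0\|\varphi\|_{H^s}^2-C_0\|\varphi\|_{L^2}^2$ on $C^\infty(M)$, with $c_0>0$.*

*Then for every $\sigma>3-2s$ there are $\eta,c>0$ such that*
$$J(\Omega_h)\ge J(\Omega)+c\|h\|_{H^s}^2$$
*whenever $\|h\|_{C^\sigma}\le\eta$ and $F_i(\Omega_h)=F_i(\Omega)$ for all $i$. If $s=1/2$ and all the functionals satisfy (B), every $\sigma>1$ is allowed.*

*Moreover, (b) holds if the Weyl symbol of $\ell$ in coordinates is locally bounded below by $c|\xi|^{2s}-C$, with $c>0$.*

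In comparison with [DL], hypothesis (IT) has disappeared, and positivity is tested on smooth functions only. Their condition $(\mathbf C_{H^s})$ implies (b) by interpolation. In exchange, we assume that $M$ and $\mathcal J$ are $C^\infty$, rather than $C^3$ and twice differentiable.

The use of group invariance to turn smoothness in parameters into smoothness in space goes back to Ebin and Marsden [EM] and Angenent [An]. Lemma 2.1 below belongs to the family of Beals–Cordes characterizations of pseudodifferential operators [Be, T2].

### 1.4 Applications and plan

Section 2 proves Theorem 1.1. Section 3 deduces Theorem 1.3 from the first two theorems, and Section 4 proves Theorem 1.2. Section 5 improves the estimate (IT) of [DL] and treats $L^1$ neighborhoods and convex competitors for general functionals. Section 6 shows that the neighborhoods in Theorem 1.3 are optimal.

## 2. On second order shape derivatives

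### 2.1 Invariance

Let $U$ be open in $C^1(M,\mathbb R^D)$. We call $G\in C^\infty(U)$ *invariant* if $G'(u)[Xu]=0$ for every smooth $u\in U$ and every smooth tangent field $X$ on $M$, acting componentwise. Differentiating this identity in smooth directions gives
$$\sum_{i=1}^kG^{(k)}(u)[\zeta_1,\dots,X\zeta_i,\dots,\zeta_k]=-G^{(k+1)}(u)[\zeta_1,\dots,\zeta_k,Xu].\tag{2.1}$$

Let $\iota:M\to\mathbb R^d$ be the inclusion, $\pi$ the projection onto $M$, and $\chi_0$ a cut-off supported in a thin tubular neighborhood and equal to $1$ near $M$. For $u$ close to $\iota$ in $C^1$, put
$$G(u)=\mathcal J\big(\chi_0\cdot(u-\iota)\circ\pi\big).\tag{2.2}$$
This is the value of $J$ on the bounded $C^1$ domain whose boundary is $u(M)$. It is unchanged when $u$ is composed with the flow of $X$ for a short time. Hence $G$ is invariant, and $j(h)=G(\iota+h\nu)$.

For a $k$-linear form $b$, define its Lie derivative by
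$$L_Xb(f_1,\dots,f_k)=\sum_ib(f_1,\dots,Xf_i,\dots,f_k).$$

### 2.2 Structure theorem: necessity

Let $\mathcal B_k$ be the space of $k$-linear forms $b$ on $C^\infty(M)$ such that every $L_{X_1}\cdots L_{X_N}b$, $N\ge0$, is bounded for the $C^1$ norm. By the Leibniz rule, $\mathcal B_k$ is stable under multiplication of an argument by a smooth function.

Consider the forms
$$(f_1,\dots,f_k)\mapsto G^{(k+p)}(\iota)[f_1e_1,\dots,f_ke_k,w_1,\dots,w_p],\qquad e_i,w_i\in C^\infty(M,\mathbb R^d).$$
They are bounded for the $C^1$ norm, and by (2.1) their linear span is stable under every $L_X$. Hence $\ell_1\in\mathcal B_1$ and $\ell_2\in\mathcal B_2$. The necessity in Theorem 1.1 thus follows from the next lemma.

**Lemma 2.1.** *Elements of $\mathcal B_1$ have smooth densities. Elements of $\mathcal B_2$ are represented by operators in $\Psi^2(M)$.*

*Proof.* We extend all forms to complex functions, and write $e_\xi(x)=e^{ix\cdot\xi}$ in a chart.

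If $b\in\mathcal B_1$ is supported in a chart, its Lie derivatives along the coordinate fields give $\xi^\gamma b(e_{-\xi})=O(\langle\xi\rangle)$ for all $\gamma$. So $b$ is smooth.

For $b\in\mathcal B_2$, a fine partition of unity leaves two cases.

Suppose first that the kernel is supported in $K\times K'$, where $K,K'$ are disjoint compact subsets of charts. Then $b(Xf,g)=L_{\chi X}b(f,g)$ if $\chi=1$ near $K$ and $\chi=0$ near $K'$. The same holds for the second argument. All derivatives of the kernel are therefore bounded on $C^1\times C^1$, and the preceding Fourier argument shows that the kernel is smooth.

Suppose next that the kernel is supported in $K\times K$, with $K$ in a single chart. After a cut-off, any smooth vector field on $\mathbb R^n$ may be used. Define the symbol $a$ of $b$ by
$$\int a(x,\xi)g(x)\,dx=b(e_\xi,e_{-\xi}g).$$
Its Fourier transform in $x$ is $b(e_\xi,e_{-\xi-\eta})=O(\langle\xi\rangle^2\langle\eta\rangle)$. Applying $L_{\partial_k}$ multiplies this by $-i\eta_k$, so it is $O(\langle\xi\rangle^2\langle\eta\rangle^{-N})$ for every $N$. Hence
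$$|a(x,\xi)|\le C\langle\xi\rangle^2.\tag{2.3}$$
Directly from the definition, the forms
$$b(\cdot,x_l\,\cdot),\qquad L_{\partial_k}b,\qquad i\big(b(x_l\,\cdot,\cdot)-b(\cdot,x_l\,\cdot)\big),\qquad L_{x_l\partial_k}b$$
have the respective symbols
$$x_la,\qquad-\partial_{x_k}a,\qquad\partial_{\xi_l}a,\qquad\xi_k\partial_{\xi_l}a-\partial_{x_k}(x_la).$$
So the space of symbols under consideration is stable under $\partial_x$, $\partial_\xi$ and $\xi_k\partial_{\xi_l}$, and each of its elements satisfies (2.3). When $|\gamma'|=|\gamma|$, the operator $\xi^{\gamma'}\partial_\xi^\gamma$ is a polynomial in the $\xi_k\partial_{\xi_l}$. It follows that $a\in S^2$. Fourier inversion gives $b(f,g)=\int g\,a(x,D)f$. ∎

**Remark 2.2.** If $\mathcal J$ is only smooth in $W^{m,\infty}$, as happens for curvature energies, the same proof gives $g\in C^\infty$ and $A\in\Psi^{2m}$.

### 2.3 Structure theorem: sufficiency

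Let $\theta$ lie in a small ball $\mathcal O$ of $W^{1,\infty}$. Then $\Phi_\theta=\pi\circ(Id+\theta)|_M$ is a bi-Lipschitz homeomorphism of $M$. Moreover $(Id+\theta)(\Omega)=\Omega_h$ for a unique small $h$, and $h(\Phi_\theta(x))$ is the signed distance from $x+\theta(x)$ to $M$. By the chain rule, the quantities
$$\Phi_\theta,\qquad h\circ\Phi_\theta,\qquad V_\theta=(\nabla h)\circ\Phi_\theta,\qquad m_\theta=\operatorname{Jac}\Phi_\theta\ge\tfrac12\tag{2.4}$$
are smooth functions of $x$, $\theta(x)$ and the tangential derivative of $\theta$ at $x$. They therefore depend smoothly on $\theta$, with each derivative bounded on $\mathcal O$. Here the first two take values in $W^{1,\infty}$ and the last two in $L^\infty$.

A change of variables now shows that $\Omega_h\mapsto\int_Mf(x,h,\nabla h)$ is smooth for every smooth $f$. So is any quadratic form in $h$ with a smooth kernel. It remains to prove that $\Omega_h\mapsto\int hAh$ is smooth, for then $J(\Omega_h)=\int gh+\frac12\int hAh$ has the required derivatives.

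We use the theorem of Coifman and Meyer [CM]: if $T$ has symbol in $S^N(\mathbb R^n\times\mathbb R^n)$, then
$$\big\|[Z_1,[\dots[Z_N,T]\dots]]\big\|_{L^2\to L^2}\le C\prod_i\|Z_i\|_{W^{1,\infty}},\tag{2.5}$$
with $C$ uniform on bounded sets of symbols.

Localize $A$, and insert $I=(1-\Delta)^{-1}(1-\sum\partial_l^2)$ on both sides. Up to a smooth kernel, $\int hAh$ becomes a finite sum of terms
$$\big\langle b(x,D)\partial^\gamma(\chi h),\partial^{\gamma'}(\chi'h)\big\rangle,\qquad b\in S^0,\quad|\gamma|,|\gamma'|\le1,$$
with $\chi,\chi'$ supported in one chart. Cut off $\Phi_\theta-Id$ outside a neighborhood of these supports, to obtain a bi-Lipschitz map $\Phi$ of $\mathbb R^n$.

Truncate $b$ smoothly to $|\xi|\lesssim1/\varepsilon$. The resulting symbols are bounded in $S^0$ and have smooth kernels $k_\varepsilon(x,x-y)$. The truncated term equals
$$\iint k_\varepsilon\big(\Phi(x),\Phi(x)-\Phi(y)\big)\,p_\theta(y)\,q_\theta(x)\,dy\,dx.\tag{2.6}$$
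By (2.4), the functions $p_\theta,q_\theta\in L^\infty$ have a fixed compact support and are smooth in $\theta$, with bounded derivatives.

Differentiate the kernel in (2.6) $N$ times with respect to $\Phi$, in Lipschitz directions $Y_i$, and change variables back. The result is a finite sum of kernels
$$\prod_{i\notin I}Z_i(x)\prod_{i\in I}\big(Z_i(x)-Z_i(y)\big)\,(\partial_x^\beta\partial_z^{\beta'}k_\varepsilon)(x,x-y),\qquad|\beta'|=|I|,$$
where $I\subset\{1,\dots,N\}$ and $Z_i$ is a component of $Y_i\circ\Phi^{-1}$. Each is a bounded function times an $|I|$-fold commutator with an operator of order $|I|$. By (2.5), every $\theta$-derivative of (2.6) is bounded on $\mathcal O$, uniformly in $\varepsilon$.

As $\varepsilon\to0$, the functions (2.6) converge pointwise to the original term. Their directional derivatives converge too, since finite differences approximate them uniformly in $\varepsilon$. Taylor's inequalities pass to the limit, so the limit is $C^\infty$. This completes the proof of Theorem 1.1. ∎

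## 3. Stability theorem

We prove Theorem 1.3, assuming Theorem 1.2. By Theorem 1.1, $\ell$ is represented by some $A\in\Psi^2$, and $\ell_1[F_i]$ by some $g_i\in C^\infty$. Let $T$ be the space of smooth functions orthogonal to all the $g_i$.

**Step 1: the symbol condition implies (b).** Take $\sum\chi_l^2=1$ with each $\chi_l$ supported in a chart. Then
$$A-\sum\chi_lA\chi_l=\tfrac12\sum[\chi_l,[\chi_l,A]]\in\Psi^0.$$
Let $a$ be the local Weyl symbol of $\ell$. Modulo $S^0$, the form $\ell(\chi_l\varphi,\chi_l\varphi)-c\|\chi_l\varphi\|_{H^s(\mathbb R^n)}^2$ has Weyl symbol $\chi_l^2(a-c\langle\xi\rangle^{2s})$, which is bounded below. The Fefferman–Phong inequality ([FP], [H, §18.6]) states that an operator with a nonnegative Weyl symbol in $S^2$ is bounded below on $L^2$. Summing over $l$ gives (b).

**Step 2: $\ell$ is $H^s$-coercive on $T$.** Otherwise there are $\varphi_k\in T$ with $\|\varphi_k\|_{H^s}=1$ and $\ell(\varphi_k,\varphi_k)\to0$. A subsequence converges in $L^2$ to some $\varphi$ orthogonal to the $g_i$, and $\varphi\neq0$ by (b). The Cauchy–Schwarz inequality for $\ell$ on $T$ gives $\int\varphi A\psi=0$ for all $\psi\in T$. Hence $A\varphi$ is a linear combination of the $g_i$, and is smooth.

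We show that $\varphi$ is smooth, by the usual subelliptic argument. Suppose that $\varphi\in H^t$ with $t\ge0$. The smoothing operators $S=(1-\Delta_M)^{t/2}e^{\varepsilon\Delta_M}$, $0<\varepsilon\le1$, are bounded in $\Psi^t$ [T1, Ch. XII]. So $[S,[S,A]]$ is bounded in $\Psi^{2t}$, and
$$\ell(S\varphi,S\varphi)=\langle S^2A\varphi,\varphi\rangle-\tfrac12\langle[S,[S,A]]\varphi,\varphi\rangle$$
stays bounded as $\varepsilon\to0$. By (b), $\varphi\in H^{t+s}$. Iterating gives $\varphi\in T$. But $\ell(\varphi,\varphi)=0$, which contradicts (a).

**Step 3: constraints.** Following the penalization of [DL], set
$$J_\Lambda=J-\sum\mu_iF_i+\Lambda\sum\big(F_i-F_i(\Omega)\big)^2.$$
This functional is smooth and critical at $\Omega$. It satisfies (B) if $J$ and the $F_i$ do.

Write $\varphi=\varphi'+\varphi''$ with $\varphi'\in T$ and $\varphi''\in\operatorname{span}(g_i)$. Since the $Ag_i$ are smooth, Step 2 gives
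$$\ell_2[J_\Lambda](\varphi,\varphi)\ge c\|\varphi'\|_{H^s}^2-C\|\varphi'\|_{L^2}\|\varphi''\|_{L^2}+(c\Lambda-C)\|\varphi''\|_{L^2}^2.$$
For large $\Lambda$ this is at least $c'\|\varphi\|_{H^s}^2$. By density the same bound holds for $\varphi\in C^1$. Applying (1.2) to $J_\Lambda$, we get
$$J_\Lambda(\Omega_h)-J_\Lambda(\Omega)\ge\big(\tfrac12c'-C\|h\|_{C^\sigma}\big)\|h\|_{H^s}^2.$$
Under the constraints, the left side equals $J(\Omega_h)-J(\Omega)$. ∎

## 4. About condition (IT)

### 4.1 A Schauder estimate for invariant functions

Fix $\alpha\in(0,1)$ and an arbitrary invariant function $G$ on $U\subset C^1(M,\mathbb R^D)$. Around each $x_0\in M$ we use normal coordinates on a ball of fixed radius $R_*$. In these coordinates, let $B_r$ be the ball of radius $r$ centered at $x_0$. Let $\mathcal T_r$ be the set of smooth $\mathbb R^D$-valued maps $\zeta$ supported in $B_r$ with $|\nabla\zeta|\le1$. No constant below depends on $x_0$.

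Call a set $\mathcal K$ of smooth maps *admissible* if it is bounded in $C^{1,\alpha}$ and its $C^1$ closure lies in $U$. This closure is compact, so every derivative of $G$ is bounded on $\mathcal K$. For $k\ge1$ and $r\le R_*$, put
$$N_k(\mathcal K,r)=\sup\big\{|G^{(k)}(u)[\zeta_1,\dots,\zeta_k]|:\ u\in\mathcal K,\ x_0\in M,\ \zeta_i\in\mathcal T_r\big\}.$$

**Proposition 4.1.** *For every admissible $\mathcal K$ and every $k$, we have $N_k(\mathcal K,r)\le Cr^n$. Moreover $N_1(\mathcal K,r)\le Cr^{n+\alpha}$.*

The proof has three steps.

**• Step 1: copying a bump on a flat piece.**

**Lemma 4.2.** *Let $\mathcal K$ be admissible and $8r\le R\le R_*/4$. Let $u\in\mathcal K$ be affine on $B_R$, and let $w\in\mathcal T_{4R}$ vanish on $B_R$. Let $b$ be one of the two $k$-linear forms $G^{(k)}(u)$ and $G^{(k+1)}(u)[\cdot,\dots,\cdot,w]$, and put $N=\max_{i\le k+n+3}N_i(\mathcal K,4R)$. Then*
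$$|b(\zeta_1,\dots,\zeta_k)|\le C(r/R)^nN\qquad\text{for all }\zeta_i\in\mathcal T_r.$$
*If $k=1$, the exponent $n$ can be replaced by $n+1$.*

*Proof.* Fix a cut-off $\chi$ on $\mathbb R^n$, equal to $1$ on $\{|x|\le1\}$ and supported in $\{|x|<2\}$. The fields $X_l=R\chi(2x/R)\partial_l$ are supported in $B_R$ and equal $R\partial_l$ on $B_{R/2}$. They annihilate $w$. Since $u$ is affine on $B_R$, any nonempty product of these fields applied to $u$ lies in $C\mathcal T_R$, with $C$ independent of $R$.

Write $L^\gamma=L_{X_1}^{\gamma_1}\cdots L_{X_n}^{\gamma_n}$. By repeated use of (2.1), $L^\gamma b$ is a finite signed sum of derivatives of $G$ at $u$, of order at most $k+1+|\gamma|$. Their extra arguments are such products applied to $u$, and possibly $w$. Therefore
$$|L^\gamma b(Z_1,\dots,Z_k)|\le CN\qquad\text{for }Z_i\in\mathcal T_R,\ |\gamma|\le n+2.\tag{4.1}$$

For $t\in Q=[0,R/(4\sqrt n)]^n$, put $\zeta_i^t=\zeta_i(\cdot-t)$ and $F(t)=b(\zeta_1^t,\dots,\zeta_k^t)$. The supports stay in $B_{R/2}$, so
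$$F_\gamma(t):=(-R\partial_t)^\gamma F(t)=L^\gamma b(\zeta_1^t,\dots,\zeta_k^t).$$

Let $S$ be the intersection of $Q$ with a translate of $2r\mathbb Z^n$. Take independent uniform random signs $\epsilon_{i,t}$ for $2\le i\le k$ and $t\in S$, and set
$$\epsilon_{1,t}=\operatorname{sgn}F_\gamma(t)\prod_{i\ge2}\epsilon_{i,t},\qquad Z_i=\sum_{t\in S}\epsilon_{i,t}\zeta_i^t.$$
The summands have disjoint supports, so $Z_i\in\mathcal T_R$. The expectation of $\epsilon_{1,t_1}\cdots\epsilon_{k,t_k}$ is $\operatorname{sgn}F_\gamma(t_1)$ if $t_1=\dots=t_k$, and $0$ otherwise. Hence (4.1) gives
$$\sum_{t\in S}|F_\gamma(t)|=\mathbb E\,L^\gamma b(Z_1,\dots,Z_k)\le CN.$$
Integrating over the translates of the lattice yields $\int_Q|F_\gamma|\le Cr^nN$. The embedding $W^{n,1}\subset L^\infty$, rescaled to $Q$, now gives
$$|F(0)|\le CR^{-n}\sum_{|\gamma|\le n}\int_Q|F_\gamma|\le C(r/R)^nN.$$

If $k=1$, consider the distribution $\tilde b(\zeta)=b(R\zeta(\cdot/R))$ on $\{|x|<1/2\}$. By (4.1), its derivatives up to order $n+2$ have norm at most $CN$ in the dual of $C^1_c$. The Fourier transform of $\chi(8\,\cdot)\tilde b$ is therefore at most $CN\langle\xi\rangle^{-n-1}$. So $\tilde b$ is a function bounded by $CN$ on $\{|x|<1/8\}$. After rescaling, $\zeta_1$ is supported in that ball and has $L^1$ norm at most $C(r/R)^{n+1}$. ∎

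**• Step 2: flattening.** Let $u\in\mathcal K$, and let $p$ be its affine Taylor polynomial at $x_0$. Put
$$u_R=u-\chi(\cdot/R)(u-p).$$
This map is smooth, equals $p$ on $B_R$, and equals $u$ outside $B_{2R}$. It satisfies
$$\|u-u_R\|_{C^1}\le CR^\alpha,\qquad\|u_R\|_{1,\alpha}\le C.$$
For each $u$ and $x_0$, take the convex hull of $u$ and the maps $u_R$, $R\le\bar R$. If $\bar R\le R_*/4$ is small enough, the union $\mathcal K'$ of these hulls is admissible.

Let $r\le\bar R/8$ and $R_l=2^{l+3}r$, and let $L$ be the last index with $R_L\le\bar R$. On arguments in $\mathcal T_r$, we evaluate
$$G^{(k)}(u)=\big(G^{(k)}(u)-G^{(k)}(u_{R_0})\big)+\sum_{l<L}\big(G^{(k)}(u_{R_l})-G^{(k)}(u_{R_{l+1}})\big)+G^{(k)}(u_{R_L}).$$

By the mean value theorem, the first term is at most $Cr^\alpha N_{k+1}(\mathcal K',16r)$.

For the $l$-th term of the sum, the difference $u_{R_l}-u_{R_{l+1}}$ vanishes on $B_{R_l}$ and lies in $CR_l^\alpha\mathcal T_{4R_l}$. Every map on the segment from $u_{R_l}$ to $u_{R_{l+1}}$ is affine on $B_{R_l}$. So Lemma 4.2 applies to the derivative along this segment.

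The lemma also applies to the last term, where $R_L>\bar R/2$. Altogether,
$$N_k(\mathcal K,r)\le Cr^{n'}+C\sum_{l\le L}\Big(\frac r{R_l}\Big)^{n'}R_l^\alpha\max_{i\le k+n+3}N_i(\mathcal K',4R_l),\tag{4.2}$$
with $n'=n$, and also with $n'=n+1$ if $k=1$.

**• Step 3: iteration.** Let $(S_\beta)$ be the statement that $N_k(\mathcal K,r)=O(r^\beta)$ for all $k$ and all admissible $\mathcal K$. It holds for $\beta=0$.

Assume $(S_\beta)$, and let $\beta'\le n$ with $\beta'<\beta+\alpha$. Since $(r/R_l)^n\le(r/R_l)^{\beta'}$, inequality (4.2) gives
$$N_k(\mathcal K,r)\le Cr^n+Cr^{\beta'}\sum_{l\le L}R_l^{\beta+\alpha-\beta'}\le Cr^{\beta'}.$$
After finitely many steps we obtain $(S_n)$. Finally, (4.2) with $k=1$ and $n'=n+1$ gives
$$N_1(\mathcal K,r)\le Cr^{n+1}\Big(1+\sum_{l\le L}R_l^{\alpha-1}\Big)\le Cr^{n+\alpha}.$$
Radii $r\ge\bar R/8$ only affect the constants. This proves Proposition 4.1. ∎

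**Proof of Theorem 1.2(i).** Let $G$ be given by (2.2). By (2.1), the function
$$G_k(u,w_1,\dots,w_k)=G^{(k)}(u)[w_1,\dots,w_k]$$
is invariant on an open subset of $C^1(M,\mathbb R^{d(k+1)})$. Consider the points $(\iota+h\nu,v_1\nu,\dots,v_k\nu)$, where $h$ and the $v_i$ are smooth and bounded in $C^{1,\alpha}$, and $\|h\|_{C^1}\le2\eta$. For $\eta$ small, independently of $k$, they form an admissible set. The bound on $N_1$ for $G_k$, in the direction $(\zeta\nu,0,\dots,0)$, is (1.1) for smooth data. The general case follows by mollification, since the derivatives of $j$ are continuous for the $C^1$ norm. ∎

### 4.2 From Hölder to Sobolev estimates

Localize in finitely many charts and expand in compactly supported wavelets of high regularity, normalized in $L^\infty$. We use the following standard facts [M, Ch. 2, 3 and 6].

There is a decomposition $f=\sum_Ic_I(f)\psi_I$, which converges in $C^1$ if $f\in C^\sigma$ with $\sigma>1$. Each index has a scale $r_I\in\{2^{-i}:i\ge0\}$. The function $\psi_I$ is supported in a ball of radius $Cr_I$, and $\|\psi_I\|_{C^1}\le C/r_I$. For $t\in[0,1]$,
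$$\sum_Ir_I^{n-2t}c_I(f)^2\le C\|f\|_{H^t}^2,\qquad\Big\|\sum_Ia_Ir_I^{1+\alpha}\psi_I\Big\|_{1,\alpha}\le C\sup_I|a_I|.\tag{4.3}$$
Let $f_i$ be the part of the expansion at scale $2^{-i}$. For $0\le s\le t\le1$ and $1\le\sigma\le4$,
$$\|f_i\|_{H^t}\le C2^{i(t-s)}\|f\|_{H^s},\qquad\|f_i\|_{1,\alpha}\le C2^{i(1+\alpha-\sigma)}\|f\|_{C^\sigma},\tag{4.4}$$
$$\|f_i\|_{C^1}\le C\|f\|_{C^1},\qquad\|f_i\|_{W^{1,1}}\le C2^{-i}\|f\|_{W^{2,1}}.\tag{4.5}$$

**Lemma 4.3.** *Let $b$ be a continuous symmetric bilinear form on $C^1$, and let $\alpha\le\beta\le1$. Suppose that*
$$|b(\zeta,v)|\le r^{n+\beta}\|\zeta\|_{C^1}\|v\|_{1,\alpha}$$
*whenever $\zeta$ is supported in a ball of radius $r$. Then $|b(f,g)|\le C\|f\|_{H^t}\|g\|_{H^t}$ for $f,g\in C^{1,\alpha}$, where $t=1-(\beta-\alpha)/2$ and $C$ does not depend on $b$.*

*Proof.* Take $\zeta=\psi_I$, and let $v$ be a finite sum $\sum\pm r_{I'}^{1+\alpha}\psi_{I'}$ with suitable signs. By (4.3),
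$$\sum_{I'}|b(\psi_I,\psi_{I'})|\,r_{I'}^{1+\alpha}\le Cr_I^{n+\beta-1}.$$
We now apply Schur's test. Since $2|c_Ic_{I'}|\le c_I^2(r_{I'}/r_I)^{1+\alpha}+c_{I'}^2(r_I/r_{I'})^{1+\alpha}$, the symmetry of $b$ gives
$$|b(f,f)|\le C\sum_Ic_I(f)^2r_I^{n+\beta-2-\alpha}\le C\|f\|_{H^t}^2.$$
Polarization concludes the proof. ∎

**Proposition 4.4.** *For $\|h\|_{1,\alpha}$ small, $k\ge0$, and $f,g,v_i\in C^{1,\alpha}$,*
$$|j^{(k+2)}(h)[f,g,v_1,\dots,v_k]|\le C\|f\|_{H^t}\|g\|_{H^t}\prod_i\|v_i\|_{1,\alpha}\tag{4.6}$$
*with $t=1$. If (B) holds and $\alpha<1/2$, one can take $t=1/2+\alpha$.*

*Proof.* The first claim follows from (1.1) and Lemma 4.3 with $\beta=\alpha$.

Assume (B). By mollification it extends to all $h$ in a smaller ball of $C^{1,\alpha}$ and all $\zeta\in C^1$. Let $\zeta$ be supported in a ball of radius $r\le1$, and normalize $\|\zeta\|_{C^1}=\|v_0\|_{1,\alpha}=\dots=\|v_k\|_{1,\alpha}=1$. On a fixed small cube, the function
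$$F(\tau_0,\dots,\tau_k)=j'\Big(h+\sum\tau_iv_i\Big)\zeta$$
satisfies $\|F\|_\infty\le Cr^{n+1}$. By compactness it also satisfies $\|F\|_{C^N}\le C_N$ for every $N$. For $N$ large, interpolation gives
$$\|F\|_{C^{k+1}}\le C\|F\|_\infty^{1-(k+1)/N}\|F\|_{C^N}^{(k+1)/N}\le Cr^{n+1-\alpha}.$$
This bounds $j^{(k+2)}(h)[\zeta,v_0,\dots,v_k]$, and the bound is trivial for $r\ge1$. So Lemma 4.3 applies with $\beta=1-\alpha$. ∎

**Proof of Theorem 1.2(ii)–(iv).** Statement (ii) follows by integrating (4.6), with $k=t=1$, along the segment from $0$ to $h$.

For (iii) and (iv) we may assume $\sigma\le4$. By Taylor's formula it suffices to bound $j'''(\tau h)[h,h,h]$ for $\tau\in[0,1]$. Expand each argument as $\sum h_i$. In each term apply (4.6), measuring the piece with the largest index in $C^{1,\alpha}$. For $s\le t$, (4.4) gives
$$|j'''(\tau h)[h,h,h]|\le C\|h\|_{C^\sigma}\|h\|_{H^s}^2\sum_{i\ge0}(i+1)^2\,2^{i(1+\alpha-\sigma+2t-2s)}.$$
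For $t=1$, the series converges if $\sigma>3-2s+\alpha$. For $t=1/2+\alpha$ and $s=1/2$, it converges if $\sigma>1+3\alpha$. Since $\alpha>0$ can be chosen arbitrarily small, both statements follow. ∎

## 5. Applications

### 5.1 Examples from the literature

**Corollary 5.1.** *Let $\Omega$ be connected. The Dirichlet energy $\min_{u\in H^1_0(\Omega)}\int_\Omega(\frac12|\nabla u|^2-u)$ and the eigenvalue $\lambda_1$ satisfy $(\mathbf{IT}_{H^{1/2},C^{1,\alpha}})$ for every $\alpha\in(0,1)$.*

*Proof.* By Hadamard's formula, $|j'(h)\zeta|\le C\|\nabla u_h\|_\infty^2\|\zeta\|_{L^1}$, where $u_h$ is the torsion function or the normalized eigenfunction of $\Omega_h$. The global $C^{1,\alpha}$ estimate [GT, Theorem 8.33] bounds $\nabla u_h$ uniformly for $\|h\|_{1,\alpha}$ small. So (B) holds, and Theorem 1.2(iv) applies. ∎

On smooth domains this enlarges the $W^{2,p}$ neighborhoods in which [DL] obtains (IT). The argument applies whenever the shape gradient is controlled by the gradients of states that obey Schauder estimates.

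### 5.2 Non-smooth competitors

Since $C^{1,\alpha}$ is the topology provided by the regularity theory of the perimeter, the selection argument of [CL, AFM] now applies in general.

**Corollary 5.2.** *Let $D$ be an open ball containing $\overline\Omega$. Let $F$ be smooth at $\Omega$, with $|F(E)-F(E')|\le C|E\Delta E'|$ for measurable $E,E'\subset D$. Let $F_i(E)=\int_Ef_i$ with $f_i\in C^\infty(\mathbb R^d)$. Suppose that $\Omega$ is critical for $J=P+F$ under these constraints, and that (a) of Theorem 1.3 holds. Then there is $c>0$ such that*
$$J(E)\ge J(\Omega)+c|E\Delta\Omega|^2$$
*for all $E\subset D$ that satisfy the constraints and have $|E\Delta\Omega|$ small.*

*Proof.* The functionals $F$ and $F_i$ satisfy (B). By Proposition 4.4, their Hessians are bounded on $H^{3/4}$. The Hessian of $P$ is $\int|\nabla\varphi|^2+O(\|\varphi\|_{L^2}^2)$, so (b) holds with $s=1$. Replacing $J$ by $J_\Lambda$, which has the same form, we may drop the constraints.

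Extend $\nu$ to a smooth field of length at most $1$. The divergence theorem and the Lipschitz bound then give $J(E)\ge J(\Omega)-K|E\Delta\Omega|$ for some $K>0$.

Suppose that $0<m_k=|E_k\Delta\Omega|\to0$ and $J(E_k)\le J(\Omega)+m_k^2/k$. Let $E_k'$ minimize
$$J(E)+4K\big||E\Delta\Omega|-m_k\big|$$
among subsets of $D$, and put $m_k'=|E_k'\Delta\Omega|$. Then $J(E_k')\le J(E_k)$ and $4K|m_k'-m_k|\le Km_k'+m_k^2/k$. Hence $|m_k'-m_k|\le m_k/2$ for large $k$.

Intersecting with $D$ does not increase perimeter. So $P(E_k')\le P(E)+C|E\Delta E_k'|$ for every bounded $E\subset\mathbb R^d$, with $C$ independent of $k$. Sets with this property that converge in $L^1$ to a smooth set are eventually normal graphs $\Omega_{h_k}$, with $h_k\to0$ in $C^{1,\alpha}$ for $\alpha<1/2$ [CL, AFM]. Theorem 1.3 then gives $cm_k^2\le J(E_k')-J(\Omega)\le m_k^2/k$, a contradiction. ∎

Some assumption on $F$ beyond smoothness is needed here, by the example of a small hole in [DL, §6]. Among convex sets, smoothness alone is enough.

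**Proposition 5.3.** *Let $\Omega$ be convex and let $J$ be smooth at $\Omega$. Then $\mathcal R(h)=o(\|h\|_{H^1}^2)$ as smooth convex sets $\Omega_h$ tend to $\Omega$ in the Hausdorff distance.*

*Proof.* By convexity, $\delta=\|h\|_{C^1}\to0$. Nonnegativity of the second fundamental form of $\partial\Omega_h$ gives $\nabla^2h\le C$. Since $\int\Delta_Mh=0$, it follows that $\|h\|_{W^{2,1}}\le C$.

Put $\varepsilon=\|h\|_{H^1}$. Following a geodesic that starts in the direction of steepest descent gives $\|\nabla h\|_\infty^2\le C\|h\|_\infty$. Since $h$ is $1$-Lipschitz, we also have $\|h\|_\infty^{n+2}\le C\varepsilon^2$. Hence $\delta\le C\varepsilon^\kappa$ with $\kappa=1/(n+2)$.

By (4.4) and (4.5),
$$\|h_i\|_{H^1}\le C\min(\varepsilon,2^{-i/2}),\qquad\|h_i\|_{1,\alpha}\le C2^{i\alpha}\delta.$$
Let $k\ge3$ and choose $\alpha$ with $4k\alpha<\kappa$. Expand $j^{(k)}(0)[h,\dots,h]$ and apply (4.6), measuring the two pieces with the largest indices in $H^1$. This gives
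$$|j^{(k)}(0)[h,\dots,h]|\le C\delta\Big(\sum_i2^{ik\alpha}\min(\varepsilon,2^{-i/2})\Big)^2\le C\varepsilon^{2+\kappa-4k\alpha}=o(\varepsilon^2).$$
It remains to use Taylor's formula in $C^1$ with remainder $O(\delta^N)$, where $N\kappa>2$. ∎

Applying this to $J_\Lambda$, we see that Theorem 1.3 with $s=1$ holds among all smooth convex sets in a Hausdorff neighborhood of $\Omega$. By approximation it holds among all convex sets there, provided the functionals are Hausdorff continuous on convex sets. For $P-c\lambda_1$ at the ball, this minimality is the theorem of Prunier [P], whose proof uses a regularity theory under convexity constraint.

## 6. Counterexamples in larger neighborhoods

**Proposition 6.1.** *Let $s\in(0,1)$. There is a functional smooth at $\Omega$, with $\ell_1=0$ and $\ell_2(h,h)=\|h\|_{H^s}^2$, for which $\Omega$ is not a local minimizer in $C^\sigma$ for any $\sigma<3-2s$.*

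*Proof.* Let $X$ be a tangent field equal to $\partial_1$ near the center of a chart. By §2.3, the functional
$$J(\Omega_h)=\frac12\int_Mh\,(1-\Delta_M)^sh+\int_M(Xh)^3$$
is smooth. Choose $\psi\in C_c^\infty(\mathbb R^n)$ with $\int(\partial_1\psi)^3<0$, and $\tau$ with $\max(1,\sigma)<\tau<3-2s$. The functions $h=r^\tau\psi(\cdot/r)$ tend to $0$ in $C^\sigma$ as $r\to0$. For small $r$,
$$J(\Omega_h)\le Cr^{n+2\tau-2s}-cr^{n+3\tau-3}<0=J(\Omega).\qquad∎$$

For a concave modulus of continuity $\omega$, let $C^{1,\omega}$ be the space of functions whose gradient has modulus of continuity $O(\omega)$.

**Proposition 6.2.** *Suppose that there is no $\alpha>0$ with $\omega(r)=O(r^\alpha)$ as $r\to0$. There is a functional smooth at $\Omega$, with $\ell_1=0$ and $\ell_2(h,h)=\|h\|_{H^1}^2$, for which $\Omega$ is not a local minimizer in $C^{1,\omega}$.*

*Proof.* Choose small $r_i\le2^{-i}$ with $r_i^{1/i}\le\omega(r_i)\le1$. Fix $\psi\in C_c^\infty(\mathbb R^n)$ with $\max|\nabla\psi|>3$. In normal coordinates, put
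$$\varepsilon_i=\omega(r_i)/i,\qquad h^i=\varepsilon_ir_i\,\psi(\cdot/r_i).$$
By concavity of $\omega$, we have $\|h^i\|_{C^{1,\omega}}\le C/i$. Also $|\nabla h^i|\ge2\varepsilon_i$ on a set of measure at least $cr_i^n$. So there are positive even integers $p_i\le C|\log r_i|$ such that
$$I_i(h)=\int_M|\nabla h/\varepsilon_i|^{p_i}\qquad\text{satisfies}\qquad I_i(h^i)\ge2.$$
Let $\Gamma:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$J(\Omega_h)=\tfrac12\|h\|_{H^1}^2-\sum_ir_i^n\,\Gamma(I_i(h)).$$

We check that $J$ is smooth. In the notation (2.4), $I_i=\int|V_\theta/\varepsilon_i|^{p_i}m_\theta$. Its $k$-th derivative in $\theta$ is bounded by
$$C_k(p_i/\varepsilon_i)^k\int_M\big(1+|V_\theta/\varepsilon_i|^{p_i}\big).$$
Where $I_i\le2$, the last integral is bounded. Elsewhere $\Gamma\circ I_i$ is locally constant. So the $k$-th derivative of the $i$-th term of the series is bounded on $\mathcal O$ by
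$$C_k\,r_i^{\,n-k/i}\big(i|\log r_i|\big)^k,$$
which is summable in $i$. Hence $J$ is smooth.

Each term of the series vanishes near $\theta=0$, so $\ell_1$ and $\ell_2$ are as stated. Finally, $J(\Omega_{h^i})\le C\varepsilon_i^2r_i^n-r_i^n<0$ for large $i$. ∎

Together with Theorem 1.3, this shows that $H^1$-coercivity implies local minimality in $C^{1,\omega}$ for all smooth functionals if and only if $\omega$ is a Hölder modulus. In particular, the implication fails in $W^{1,\infty}$. The counterexample is not analytic, and we do not know whether the implication holds in $W^{1,\infty}$ for analytic functionals.
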